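\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\mR{\mathbb{R}}
\def\bmu{\boldsymbol{\mu}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bxi{\boldsymbol{\xi}}
\def\bw{{\bf w}}
\def\bx{{\bf x}}
\def\bv{{\bf v}}
\def\ba{{\bf a}}
\def\bg{{\bf g}}
\def\bG{{\bf G}}
\def\bX{{\bf X}}
\def\bZ{{\bf Z}}
\def\bI{{\bf I}}
\def\zs{\zeta_{\rm SVM}}
\def\Var{\operatorname{Var}}

\begin{document}

\title{How much can a margin based classifier gain over the untuned SVM? Sharp bounds for spiked Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance weighted discrimination (DWD) was designed to improve on the support vector machine (SVM) in high dimensions, and the replica computations of Huang and Yang favor it under spiked covariance. We determine how large such an improvement can be. We consider two Gaussian classes of equal size with a common, fixed spiked covariance, let $n/p\to\alpha\in(0,\infty)$, and write the limiting precision of a classifier as $\Phi(\zeta)$. Let $\zs$ be the value for the SVM with vanishing regularization. For every convex, nonincreasing, Lipschitz, calibrated loss and every ridge parameter, we prove that
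\[
\zeta\le\zs+C_*,\qquad C_*=\max_t\frac{\Var\{(t-z)_+\}}{2E(t-z)_+}\approx0.4328,\quad z\sim N(0,1).
\]
The constant is the best possible for each of these losses. No such bound holds in the opposite direction. For optimally tuned DWD, and for other losses with a polynomial tail, the worst case of $\zeta$ is $\sqrt{2\log\zs}+o(1)$ as $\zs\to\infty$, and it occurs with a single spike.
\end{abstract}

\noindent{\it Keywords:} SVM, DWD, data piling, spiked population model, lower bound

\section{Introduction}

A user of large-margin classification has to choose a loss function and a tuning parameter. The simplest choice is the hinge loss with vanishing regularization, which on separable data gives the hard margin SVM. In high dimensions this classifier puts many training points exactly on the margin. \cite{Marron} argued that this data piling harms prediction, and introduced DWD to avoid it.

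\cite{HY19} studied the issue for a general convex decreasing loss under a two component mixture with spiked covariance. They derived equations for the limiting precision by the replica method and solved them numerically. When the spikes were not aligned with the mean, they found DWD better than SVM, clearly so at small regularization. After tuning, all the methods they tried were close, with SVM slightly behind. These findings come from particular parameter values, and they leave two questions. How far can the untuned SVM be improved, over all losses, tuning parameters and spiked models? And does tuning always bring DWD close to the SVM?

We answer both questions for balanced Gaussian classes with a common spiked covariance, measuring precision on the probit scale. First, no member of the family described in Section \ref{method} beats the untuned SVM by more than $C_*\approx0.4328$, and this constant is sharp. It does not depend on $n/p$, on the signal strength, or on the number, sizes and directions of the spikes. It is thus the exact worst-case price of data piling within the family. Second, the price of avoiding data piling with a polynomial tail is unbounded. For DWD with the best tuning parameter,
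\begin{equation}\label{summary}
\sqrt{2\log\zs}-o(1)\ \le\ \zeta_{\rm DWD}\ \le\ \zs+C_*,
\end{equation}
where $o(1)$ refers to $\zs\to\infty$, and neither side can be improved. In one family of models with $n=p$, a single spike and Bayes error $\exp\{-(1+o(1))M^2/2\}$, the hard margin SVM attains the Bayes exponent, while DWD has error at least $M^{-2-o(1)}$ for every tuning parameter.

{\bf Related work}. Limiting equations for margin classifiers on Gaussian mixtures appear in \cite{Huang17}, \cite{HY19}, \cite{ML19}, \cite{Deng}, \cite{Mignacco} and \cite{Loureiro}. We claim no novelty for the equations. We prove the version we need so that nonsmooth losses, the intercept and the hard margin limit are all covered. \cite{HY20} repeated the numerical comparison for a single Gaussian population and again ranked DWD above SVM.

Two earlier results are closest to our first theorem. \cite{ML19} showed that a smooth convex loss acts on the error only through a bias level and a variance level, and deduced that the tuned square loss is optimal. We use the same two quantities. The square loss is not monotone, so it lies outside our family, and their result does not bound the deficit of the SVM. \cite{Tsigler} studied how the ridge parameter affects the least squares classifier when the covariance tail has large effective rank. Their bounds hold up to multiplicative constants and include examples in which the smallest regularization is much the best. Our bound is additive, has the optimal constant, and covers a whole family of losses at every value of $n/p$. Other lower bounds over convex losses were given by \cite{Taheri} for isotropic covariates. \cite{Buna} showed that interpolation can be very costly under label noise and decaying spectra, a setting different from ours.

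For the second theorem, it is known that fast tails lead to the maximum margin direction \citep{Rosset} and that polynomial tails need not \citep{Ji}. It is also known that data piling directions can remove strong spikes \citep{Kim}. We are not aware of an earlier sharp comparison of test errors that holds over all tuning parameters.

Section \ref{method} defines the classifiers and Section \ref{perf} gives their limiting precision. Sections \ref{gain} and \ref{loss} present the two sides of (\ref{summary}), and Section \ref{concl} concludes. All proofs are in the Appendix.

\section{The Family of Margin-Based Classifiers}\label{method}

Given observations $(\bx_i,y_i)\in\mR^p\times\{\pm1\}$, $i=1,\dots,n$, and $\lambda>0$, let $(\hat\bw,\hat w_0)$ minimize
\begin{equation}\label{class}
\frac1n\sum_{i=1}^nV\big(y_i(\bx_i^T\bw+w_0)\big)+\frac\lambda2\|\bw\|^2 .
\end{equation}
A new point $\bx$ is classified by the sign of $\bx^T\hat\bw+\hat w_0$.

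\begin{assump}\label{aloss}
The loss $V$ is convex, nonincreasing and Lipschitz, and $V(u)\to0$ as $u\to\infty$. It is calibrated, that is, $V'(0)$ exists and is negative.
\end{assump}

This covers the four methods compared by \cite{HY19}. The SVM has $V(u)=(1-u)_+$ and penalized logistic regression (PLR) has $V(u)=\log\{1+\exp(-u)\}$. The large-margin unified machine (LUM) of \cite{Liu}, with parameters $a>0$ and $0\le\bar c<\infty$, has
\[
V'(u)=-\left[\frac{a}{a+\{(1+\bar c)u-\bar c\}_+}\right]^{a+1}.
\]
DWD with exponent $q>0$ is the case $a=\bar c=q$.

We say that $V$ has a {\it polynomial tail} if $V'$ is negative and locally Lipschitz on $(0,\infty)$ and, for some finite $Q$,
\begin{equation}\label{tail}
\frac{uV''(u)}{|V'(u)|}\le Q\ \text{ for a.e. }u>0,\qquad
\frac{uV''(u)}{|V'(u)|}\ge1\ \text{ for a.e. large }u.
\end{equation}
For LUM this ratio is bounded and tends to $a+1$. So all DWD and LUM losses above have polynomial tails. The hinge and logistic losses do not.

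\section{Asymptotic Performance}\label{perf}

\begin{assump}\label{amodel}
Each class has $n/2$ observations, and the $\bx_i\sim N(y_i\bmu,\bSigma)$ are independent, with
\[
\bSigma=\bI_p+\sum_{k=1}^K\ell_k\bv_k\bv_k^T,\qquad\bmu=\sum_{k=0}^K\mu_k\bv_k\ne0 .
\]
Here $\bv_0,\dots,\bv_K$ are orthonormal, $\ell_k>0$ for $k\ge1$, and we put $\ell_0=0$. The numbers $K$, $\ell_k$ and $\mu_k\ge0$ stay fixed as $n,p\to\infty$ with $n/p\to\alpha\in(0,\infty)$.
\end{assump}

A {\it model} is a choice of $\alpha$, $K$, $(\ell_k)$ and $(\mu_k)$. Other background noise levels reduce to this case by rescaling $\bmu$ and $\lambda$. The Bayes rule has precision $\Phi(\Delta)$, where $\Delta^2=\bmu^T\bSigma^{-1}\bmu$. For $0\le c\le1$ put
\[
A(c)=\sum_{k=0}^K\frac{\mu_k^2}{1+c\ell_k},\qquad B(c)=\sum_{k=0}^K\frac{(1+\ell_k)\mu_k^2}{(1+c\ell_k)^2}.
\]
Then $A$ is nonincreasing, $c^2B(c)$ is increasing, and $A(1)=B(1)=\Delta^2$.

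It is useful to write the limiting equations without reference to the loss. Let $z\sim N(0,1)$. A {\it profile} is a nonincreasing 1-Lipschitz function $h:\mR\to[0,\infty)$. For a profile write
\[
m=Eh(z),\qquad\theta=-Eh'(z)=-E\{zh(z)\},\qquad c=\alpha\theta .
\]
We call $h$ a {\it solution} with {\it score} $\zeta$ if $c\le1$ and
\begin{equation}\label{eqs}
1=\alpha Eh^2+\alpha^2m^2B(c),\qquad\zeta=\alpha mA(c).
\end{equation}
Let $\psi(x,b)=\operatorname{argmin}_u\{V(u)+(u-x)^2/(2b)\}$.

\begin{proposition}\label{limit}
Under Assumptions \ref{aloss} and \ref{amodel}, for each $\lambda>0$ the precision of (\ref{class}) on each class converges in probability to $\Phi(\zeta)$ for a number $\zeta=\zeta(V,\lambda)$. There are $s,b>0$ such that the function $h$ defined by
\begin{equation}\label{prox}
U(z):=\psi\big(s(\zeta+z),b\big)=s\{\zeta+z+h(z)\}
\end{equation}
is a solution with score $\zeta$, and
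\begin{equation}\label{side}
\alpha\lambda b=1-c,\qquad\lambda s^2\le2V(0)(1+\max_k\ell_k).
\end{equation}
\end{proposition}

Up to the scaling of $\lambda$, these are the equations in Claim 3 of \cite{HY19}. Define the tuned score of a loss and the score of the untuned SVM by
\[
\zeta^*(V)=\sup_{\lambda>0}\zeta(V,\lambda),\qquad\zs=\liminf_{\lambda\downarrow0}\zeta(\text{hinge},\lambda).
\]
Thus the tuning parameter is nonrandom but may depend on the true model.

Let $h_t(z)=(t-z)_+$ and $e(t)=Eh_t$. The profile $h_t$ has $\theta=\Phi(t)$ and $Eh_t^2=\Phi(t)+te(t)$. We call a solution of this form {\it hard}. A model is {\it separable} if $\alpha\le1$, or if $\alpha>1$ and
\[
\alpha Eh_t^2+\alpha^2e(t)^2\Delta^2>1\quad\text{at }t=\Phi^{-1}(1/\alpha).
\]
This is the separable side of the phase boundary of \cite{HY19}.

\begin{proposition}\label{hard}
In a separable model there is exactly one hard solution, and its score is $\zs$. The hard margin SVM exists with probability tending to one, and its precision on each class converges in probability to $\Phi(\zs)$.
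\end{proposition}

\section{The Largest Gain over the SVM}\label{gain}

Define
\[
C_*=\max_{t\in\mR}\frac{\Var(h_t)}{2e(t)} .
\]
The ratio tends to zero as $t\to\pm\infty$, so the maximum exists. Numerical evaluation gives $C_*\approx0.4328$, near $t=-0.32$. The only numerical fact about $C_*$ used in the proofs is $C_*>0.43$.

\begin{theorem}\label{main}
Let $V$ satisfy Assumption \ref{aloss}.
\begin{itemize}
\item[(i)] In every model of Assumption \ref{amodel},
\[
\zeta^*(V)\le\zs+C_* .
\]
If the model is not separable, then even $\Delta<\zs+0.43$. Both statements remain true when the logistic loss replaces the hinge loss in the definition of $\zs$.
\item[(ii)] There is a sequence of separable models with $\bSigma=\bI_p$, the same for all $V$, along which $\zeta^*(V)-\zs\to C_*$.
\end{itemize}
\end{theorem}

Part (i) is a lower bound of $\Phi(-\zs-C_*)$ on the limiting error of the whole family. For example, if the untuned SVM has precision $80\%$, no loss and no tuning parameter reaches $90\%$.

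The proof balances two effects. A competitor can weight the observations more evenly than the SVM, which reduces the noise in $\hat\bw$. It can also change $c$, which controls how strongly the spike directions are shrunk. However, no solution has a larger $c$ than the untuned SVM (Lemma \ref{largest}), and we show that a smaller $c$ never adds enough to exceed the largest gain available without spikes.

The theorem does depend on the spiked structure. If a single eigenvalue of $\bSigma$ may lie below the background level, then $\zeta^*(V)-\zs$ is unbounded, as shown after the proof.

\section{The Largest Loss for Polynomial Tails}\label{loss}

For large $M$ consider the model with one spike given by
\begin{equation}\label{example}
K=1,\qquad\ell_1=M^2,\qquad\mu_0=M,\qquad\mu_1=\gamma\sqrt{1+M^2},\qquad\gamma=(\log M)^{1/6}.
\end{equation}
Its Bayes score is $\Delta=\sqrt{M^2+\gamma^2}$.

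\begin{theorem}\label{reverse}
Let $V$ satisfy Assumption \ref{aloss} and have a polynomial tail.
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that, in every model of Assumption \ref{amodel},
\[
\zs\le C\{1+\zeta^*(V)\}^2\exp\{\zeta^*(V)^2/2\}.
\]
Hence $\zeta^*(V)\ge\sqrt{2\log\zs}-o(1)$ along any sequence of models with $\zs\to\infty$.
\item[(ii)] In model (\ref{example}) with $\alpha=1/M$ and $M\to\infty$, we have $\zs\to\infty$ and
\[
\zeta^*(V)=\sqrt{2\log\zs}+o(1).
\]
\item[(iii)] In model (\ref{example}) with $\alpha=1$ and $M\to\infty$, we have $\zs=(1+o(1))\Delta=(1+o(1))M$, while $\zeta^*(V)\le2\sqrt{\log M}+o(1)$.
\end{itemize}
\end{theorem}

In (\ref{example}), the direction $\bv_0$ separates the classes almost perfectly. The direction $\bv_1$ offers a larger mean margin but has a very large variance. A loss with a polynomial tail keeps rewarding large margins, so it puts weight on $\bv_1$. The few training points that this would misclassify can be fitted with the noise coordinates. The SVM is governed by the smallest margins and nearly ignores $\bv_1$.

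The same models serve for all DWD exponents and all LUM parameters. The model in (ii) has $p$ much larger than $n$, which is the setting DWD was designed for. The errors of both methods tend to zero in these examples, and part (i) shows that this cannot be avoided when $\zs\to\infty$.

\section{Conclusion}\label{concl}

For balanced Gaussian classes with a common spiked covariance, the advantage of DWD observed by \cite{HY19} is capped at $C_*$ on the probit scale, and the cap applies to every loss satisfying Assumption \ref{aloss}. SVM and PLR are within $C_*$ of the best such method without any tuning. DWD and LUM are not within any constant of it, even with ideal tuning. So the similarity of the tuned methods seen in numerical examples does not extend to all spiked models.

We have not treated unequal class sizes or covariances, nonmonotone losses, or data-driven tuning. Non-Gaussian spike factors would need a separate analysis, since the limiting equations themselves can change \citep{ML24}.

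\appendix
\section*{Appendix}
\setcounter{equation}{0}
\def\theequation{A\arabic{equation}}

\subsection*{Proof of Proposition \ref{limit}}

We use two standard results. The first is the convex Gaussian min-max theorem \citep[Theorem 3]{TOH}. Let $S,S'$ be compact convex sets, let $f$ be continuous and concave on $S'$, and let $\bG,\bZ,\bZ'$ have independent $N(0,1)$ entries. Put
\[
\Gamma=\min_{\bw\in S}\max_{\bg\in S'}\{\bg^T\bG\bw+f(\bg)\},\qquad
\Gamma'=\min_{\bw\in S}\max_{\bg\in S'}\{\|\bw\|\bg^T\bZ+\|\bg\|\bw^T\bZ'+f(\bg)\}.
\]
Then $P(\Gamma<x)\le2P(\Gamma'\le x)$ and $P(\Gamma>x)\le2P(\Gamma'\ge x)$ for all $x$. The second is the convexity lemma \citep[Appendix II]{AG}. If random convex functions converge pointwise in probability on an open convex subset of $\mR^d$, and the limit has a unique minimizer there, then their minimizers converge to it in probability.

{\it Reduction.} Let $\bX_i\in\mR^{K+1}$ hold the coordinates of $y_i\bx_i$ along $\bv_0,\dots,\bv_K$. In this proof $\bmu$ and $\bSigma$ also denote the mean and covariance of $\bX_i$. The other coordinates form an independent standard Gaussian matrix $\bG$. Split $\bw=(\ba,\bw_\perp)$ accordingly, put $\xi_i=\ba^T\bX_i+y_iw_0$, and define the convex function
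\[
L_n(\ba,w_0,r)=\min_{\|\bw_\perp\|\le r}\frac1n\sum_iV\big(\xi_i+(\bG\bw_\perp)_i\big).
\]
Then $(\hat\ba,\hat w_0,\|\hat\bw_\perp\|)$ minimizes $L_n+\lambda(\|\ba\|^2+r^2)/2$. For a law $P$ on $\mR$ let
\[
T(P,\varrho)=\inf\{EV(\xi+H):\xi\sim P,\ EH^2\le\varrho^2\}.
\]
By Jensen's inequality $H$ may be taken to be a function of $\xi$. By coupling, $T$ is Lipschitz in $\varrho$ and in $P$ for the Wasserstein-1 distance. Let $\bX\sim N(\bmu,\bSigma)$, $Z\sim N(0,1)$ and a uniform sign $y$ be independent. We claim that, in probability,
\begin{equation}\label{Ln}
L_n(\ba,w_0,r)\to L(\ba,w_0,r):=\min_{0\le r'\le r}T\big({\rm law}(\ba^T\bX+yw_0+r'Z),\,r'/\sqrt\alpha\big).
\end{equation}

Let $\Lambda$ be the least Lipschitz constant of $V$. We may assume that the conjugate $V^*$ is finite, hence continuous, on $[-\Lambda,0]$. Otherwise replace $V$ on a left half-line by its tangent of slope $-\Lambda+\delta$. This changes $V(u)$ by at most $\delta|u|$ and both sides of (\ref{Ln}) by $O_P(\delta)$.

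Write $V(u)=\max_{-\Lambda\le g\le0}\{gu-V^*(g)\}$ and apply the min-max theorem given the $\xi_i$. In $\Gamma'$ the best direction of $\bw_\perp$ is $-\bZ'$. Hence, by the minimax theorem,
\begin{align*}
\Gamma'&=\min_{r'\le r}\max_{\bg}\Big\{\bg^T(\bxi+r'\bZ)-r'\|\bZ'\|\|\bg\|-\sum_iV^*(g_i)\Big\}\\
&=\min_{r'\le r}\ \min_{\|{\bf H}\|\le r'\|\bZ'\|}\sum_iV(\xi_i+r'Z_i+H_i).
\end{align*}
We have $\|\bZ'\|^2/n\to1/\alpha$, and the empirical law of $\xi_i+r'Z_i$ converges in Wasserstein-1 distance, uniformly in $r'\le r$. So $\Gamma'/n\to L$, which proves (\ref{Ln}).

{\it The limiting problem.} Minimizing the convex function $F_\lambda=L+\lambda(\|\ba\|^2+r^2)/2$ amounts to the convex problem
\begin{equation}\label{P}
\min\ EV(U)+\frac\lambda2(\|\ba\|^2+r^2),\qquad U=\ba^T\bX+yw_0+rZ+H,\qquad\sqrt\alpha\|H\|_2\le r,
\end{equation}
over $(\ba,w_0,r)$ and $H\in L^2$. A minimizer exists by coercivity and weak compactness, and its component $(\ba,r)$ is unique by strict convexity. The reflection $(w_0,H(\bX,Z,y))\mapsto(-w_0,H(\bX,Z,-y))$ preserves the problem. Averaging therefore gives a minimizer with $w_0=0$. Consider any such minimizer.

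If $r=0$, then $U=\ba^T\bX$, so $V'(U)$ exists almost surely and $EV'(U)<0$. Moving to a small $r>0$ with $H=r/\sqrt\alpha$ changes the objective by $rEV'(U)/\sqrt\alpha+o(r)<0$. Hence $r>0$.

Slater's condition holds, so there are $\eta\ge0$ and a random variable $g\in-\partial V(U)$ with
\[
\lambda\ba=E(g\bX),\qquad\lambda r=E(gZ)+\eta,\qquad g\in\eta\sqrt\alpha\,\partial\|H\|_2,\qquad\eta(r-\sqrt\alpha\|H\|_2)=0.
\]
If $\eta=0$, then $g=0$ and $r=0$. So $\eta>0$, the constraint is active, and $H=bg$ with $b=r/(\alpha\eta)$. Put $s^2=\ba^T\bSigma\ba+r^2$ and $\zeta=\ba^T\bmu/s$, and write $\ba^T\bX+rZ=s(\zeta+z)$. Then $U=\psi(s(\zeta+z),b)$ and $H=sh(z)$ as in (\ref{prox}). The map $x\mapsto\psi(x,b)-x$ is bounded, nonnegative, nonincreasing and 1-Lipschitz, so $h$ is a profile.

Gaussian regression on $z$ gives $E(HZ)=-\theta r$ and $E(H\bX)=sm\bmu-\theta\bSigma\ba$. The optimality conditions become
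\begin{equation}\label{ar}
\alpha\lambda b=1-c,\qquad a_k=\frac{\alpha sm\mu_k}{1+c\ell_k},\qquad r^2=\alpha s^2Eh^2 .
\end{equation}
Substitution in the definitions of $s$ and $\zeta$ yields (\ref{eqs}). Comparing the objective with its value $V(0)$ at the origin yields the bound in (\ref{side}).

Finally, take any minimizer of (\ref{P}), with intercept $w_0$. Its average with its reflection is a minimizer of the kind just studied; let $U$ refer to this average. The constraint is active there and the $L^2$ ball is strictly convex, so all three minimizers share the same $H$. Therefore $V(U+w_0)+V(U-w_0)=2V(U)$ almost surely. Since $U$ has support $\mR$ and $V$ is not affine, $w_0=0$. So $F_\lambda$ has a unique minimizer, it has $r>0$, and the convexity lemma applies. The precisions on the two classes satisfy
\[
\Phi\left(\frac{\hat\ba^T\bmu\pm\hat w_0}{(\hat\ba^T\bSigma\hat\ba+\|\hat\bw_\perp\|^2)^{1/2}}\right)\to\Phi(\zeta).\tag*{$\blacksquare$}
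\]

\subsection*{Properties of solutions}

\begin{lemma}\label{cross}
Let $h\not\equiv0$ be a profile and define $t$ by $e(t)=m$. Then $\theta\le\Phi(t)$ and $Eh^2\le Eh_t^2$. In particular, $\Var(h)\le2C_*m$.
\end{lemma}
\begin{proof}
The function $h-h_t$ has mean zero, is nondecreasing on $(-\infty,t]$, and is nonnegative on $[t,\infty)$. So it is nonpositive to the left of some point and nonnegative to the right of it. Hence $E\{(h-h_t)f\}\le0$ for every nonincreasing $f$ of linear growth. Take $f=-z$ and $f=h+h_t$.
\end{proof}

\begin{lemma}\label{largest}
If $h_t$ is a solution and $c_0=\alpha\Phi(t)$, then every solution has $c\le c_0$. There is at most one hard solution, and a hard solution with $c_0<1$ exists if and only if the model is separable.
\end{lemma}
\begin{proof}
Put $m_0=e(t)$. Since $Eh_t^2=\Phi(t)+tm_0$, equation (\ref{eqs}) for $h_t$ gives
\begin{equation}\label{pos}
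\alpha m_0\{t+\alpha m_0B(c_0)\}=1-c_0\ge0 .
\end{equation}
Suppose that a solution $h$ has $c>c_0$. The profile $\tilde h=(c_0/c)h$ has $\tilde\theta=\Phi(t)$, so its mean satisfies $\tilde m\ge m_0$ by Lemma \ref{cross}. Pointwise,
\[
\tilde h^2\ge h_t^2+2h_t(\tilde h-h_t)\ge h_t^2+2(t-z)(\tilde h-h_t).
\]
As $E\{z(\tilde h-h_t)\}=0$, we get $E\tilde h^2\ge Eh_t^2+2t(\tilde m-m_0)$. Because $c^2B(c)$ is increasing,
\begin{align*}
1=\alpha Eh^2+\alpha^2m^2B(c)&>\alpha E\tilde h^2+\alpha^2\tilde m^2B(c_0)\\
&\ge1+2\alpha(\tilde m-m_0)\{t+\alpha m_0B(c_0)\}.
\end{align*}
This contradicts (\ref{pos}).

For the last statement, the right side of the first equation in (\ref{eqs}) at $h_t$ equals $\alpha Eh_t^2+c^2B(c)\{e(t)/\Phi(t)\}^2$, with $c=\alpha\Phi(t)$. The function $e(t)=\int_{-\infty}^t\Phi$ is log-concave, so this expression is strictly increasing while $c\le1$. It tends to $0$ as $t\to-\infty$, and to $\infty$ as $t\to\infty$ if $\alpha\le1$. The intermediate value theorem finishes the proof.
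\end{proof}

Solutions satisfy $m\le\alpha^{-1/2}$. By the Arzel\`a--Ascoli theorem and dominated convergence, the solutions of a fixed model form a compact set under locally uniform convergence, and $m,c,\zeta$ are continuous on it. Limits below are taken in this sense, along subsequences.

By (\ref{prox}), $h(z)\in-(b/s)\partial V(U(z))$. Suppose that $V'$ is negative and locally Lipschitz on $(0,\infty)$. Then $z\mapsto U(z)$ is locally bi-Lipschitz where $U>0$, and differentiation gives, almost everywhere on that set,
\begin{equation}\label{slope}
-h'=\frac{bV''(U)}{1+bV''(U)},\qquad bV''(U)=\frac{UV''(U)}{|V'(U)|}\cdot\frac{h}{\zeta+z+h}.
\end{equation}

\begin{lemma}\label{ends}
(a) As $\lambda\to\infty$, $\zeta(V,\lambda)\to A(0)/\sqrt{B(0)+1/\alpha}$.

(b) Let $\lambda\downarrow0$ along a sequence on which the solutions converge to a limit with $c<1$. If $V$ is strictly decreasing, then $U(z)\to\infty$ locally uniformly. If $V$ is the hinge or logistic loss, the limit is hard.
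\end{lemma}
\begin{proof}
(a) By (\ref{side}), $s\to0$, so $U(z)\to0$ and $sh(z)/b\to|V'(0)|>0$ for each $z$. Every limiting profile is therefore constant. Now solve (\ref{eqs}) with $c=0$.

(b) By (\ref{side}), $\lambda s\to0$ and $1-c=\alpha(\lambda s)(b/s)$, so $b/s\to\infty$. Since $h$ stays locally bounded, a strictly decreasing $V$ must have $U(z)\to\infty$. The convergence is locally uniform because $U$ is monotone.

For the hinge loss, $h=\min(h_t,b/s)$ with $t=1/s-\zeta$, so the limit is hard. For the logistic loss, $U\to\infty$ forces $s\to\infty$. Then $bV''(U)=sh\{1-|V'(U)|\}\to\infty$ locally uniformly where the limiting profile is positive. By (\ref{slope}) the limit has slope $-1$ there, so it is hard.
\end{proof}

Lemmas \ref{largest} and \ref{ends} give a dichotomy for the hinge and logistic losses as $\lambda\downarrow0$. In a separable model their solutions converge to the hard solution. In any other model all their limits have $c=1$.

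\subsection*{Proof of Proposition \ref{hard}}

The first statement follows from the dichotomy. Let $h_t$ be the hard solution, with $m_0=e(t)$ and $c_0<1$. Since $A(c)\ge cB(c)$, equation (\ref{eqs}) gives $m_0\zs\ge\Phi(t)(1-\alpha Eh_t^2)$. Adding $m_0t=Eh_t^2-\Phi(t)$ gives
\[
m_0(\zs+t)\ge(1-c_0)Eh_t^2>0 .
\]
So $s\to1/(\zs+t)$ for the hinge loss. By (\ref{ar}), the minimizers $(\ba_\lambda,r_\lambda)$ of (\ref{P}) converge to some $(\ba_*,r_*)$ as $\lambda\downarrow0$. The variable $U_*=\ba_*^T\bX+r_*Z$ satisfies $E(1-U_*)_+^2=r_*^2/\alpha$. Put $N_\lambda=\|\ba_\lambda\|^2+r_\lambda^2$, and let $N_*$ be its limit.

Take $\xi_i=\ba_*^T\bX_i$ and apply the min-max theorem, with $\bg$ in the simplex, to
\[
\Gamma=\min_{\|\bw_\perp\|\le r_*}\max_i\{1-\xi_i-(\bG\bw_\perp)_i\}.
\]
For each $\delta>0$, after a change of sign of $\bZ$,
\[
\Gamma'\le\delta+\max_{\bg}\|\bg\|\big\{\|(1-\delta-\bxi-r_*\bZ)_+\|-r_*\|\bZ'\|\big\}\le\delta
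\]
with probability tending to one. So all margins can be made at least $1-2\delta$. Hence the hard margin SVM exists and has $\|\hat\bw\|^2\le N_*+o_P(1)$. Averaging its constraints over each class shows that its intercept is bounded in probability. It also has $L_n=0$ for the hinge loss.

The functions $L_n$ have a common Lipschitz constant with probability tending to one, so (\ref{Ln}) is uniform on compact sets. It remains to show that $L(\ba,w_0,r)=0$ and $\|\ba\|^2+r^2\le N_*$ force $(\ba,w_0,r)=(\ba_*,0,r_*)$. Strong convexity of $F_\lambda$ in $(\ba,r)$ gives
\[
\|\ba-\ba_\lambda\|^2+(r-r_\lambda)^2\le N_*-N_\lambda\to0 .
\]
So $(\ba,r)=(\ba_*,r_*)$. The same argument shows that the minimizing $r'$ in (\ref{Ln}) equals $r_*$. Then $L=0$ means $E(1-U_*-yw_0)_+^2\le E(1-U_*)_+^2$. The left side is even and strictly convex in $w_0$, so $w_0=0$. \hfill$\blacksquare$

\subsection*{Two scalar inequalities}

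Define
\[
\kappa(t)=\frac{\Phi(t)}{e(t)},\qquad\rho(t)=\frac{Eh_t^2}{e(t)}=\kappa(t)+t,\qquad\varepsilon(t)=\frac{e(t)^2}{Eh_t^2}.
\]
Then $C_*=\max_t\rho(1-\varepsilon)/2=\max_t(\rho-e)/2$. Both $e=\int\Phi$ and $Eh_t^2=2\int e$ are log-concave, so $\kappa$ decreases and $\rho$ increases. The Cauchy--Schwarz inequality gives $(\log\varepsilon)'=2(\kappa-1/\rho)\ge0$. Applied to $\Phi(t)=-{\rm Cov}(z,h_t)$, it also gives
\begin{equation}\label{ke}
\kappa^2\le(1-\varepsilon)/\varepsilon .
\end{equation}
We need the following values, which come from $e(t)=\Phi'(t)+t\Phi(t)$ and a normal table.
\[
\begin{array}{c|cccc}
t&-1.2&-0.7&-0.3&0\\\hline
e&0.0561&0.1429&0.2668&0.3989\\
\kappa&2.0511&1.6935&1.4323&1.2533\\
\rho&0.8511&0.9935&1.1323&1.2533\\
\varepsilon&0.0659&0.1438&0.2356&0.3183
\end{array}
\]
The column $t=-0.3$ shows that $C_*>0.43$.

\begin{lemma}\label{sc1}
If $0<x\le\kappa(t)$, $0\le\beta\le1$ and $x(1-\beta)\le\rho(t)$, then $x(\sqrt\beta-\beta)<0.43$.
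\end{lemma}
\begin{proof}
Put $u=x\beta$ and $v=x(1-\beta)$. The quantity equals $\sqrt{u(u+v)}-u$. It increases in both $u$ and $v$, and it is at most $\min(x/4,v/2)$. This settles $t\ge-0.7$ and $t\le-1.2$. In between, $v<1$ and $x<2.052$. If $u\le1.2$, the quantity is at most $\sqrt{2.64}-1.2<0.425$. If $u>1.2$, then $v/2=(x-u)/2<0.426$.
\end{proof}

\begin{lemma}\label{sc2}
Fix $t$ and $c_0\in(0,1]$ such that $D=c_0\rho/\kappa\le1$, and put $\beta=1-D$. For $0\le\tau\le1$ let $N(\tau)=\sqrt{\beta(1-D\varepsilon\tau^2)}-\beta$. Then
\[
0\le\kappa N(\tau)\le C_*(1-\tau+c_0\tau).
\]
\end{lemma}
\begin{proof}
Put $u=1-D\varepsilon\tau^2\ge\beta$. Then $N\ge0$ and
\[
2N=(u-\beta)-(\sqrt u-\sqrt\beta)^2 .
\]
In particular $\kappa N\le c_0\rho/2$. Since $1-\tau+c_0\tau\ge c_0$, this settles $t\le-1.2$. Now let $t>-1.2$. By continuity we may assume $\tau<1$.

Put $d=1-\sqrt\beta$, so that $D=2d-d^2$. As $u=(1-\varepsilon\tau^2)+\varepsilon\tau^2\beta$, concavity of the square root gives $\sqrt u-\sqrt\beta\ge(1-\varepsilon\tau^2)d$. Also
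\[
u-\beta=D\{\tau(1-\varepsilon)+(1-\tau)(1+\varepsilon\tau)\}.
\]
Therefore $N\le\tau D(1-\varepsilon)/2+(1-\tau)W$, where
\[
W=(1+\varepsilon\tau)\Big(d-\frac{d^2}2\Big)-\frac{Jd^2}2,\qquad J=\frac{(1-\varepsilon\tau^2)^2}{1-\tau}.
\]
We have $\kappa D(1-\varepsilon)/2=c_0\rho(1-\varepsilon)/2\le c_0C_*$. So it suffices to prove $\kappa W<0.43$.

Suppose $\varepsilon\ge1/2$. From $1-\varepsilon\tau^2=(1-\varepsilon)+\varepsilon(1-\tau^2)$ we get $J\ge4\varepsilon(1-\varepsilon)(1+\tau)\ge4\varepsilon(1-\varepsilon)(1+\varepsilon\tau)$. Maximizing over $d$ gives
\[
W\le\frac{1+\varepsilon}{2\{1+4\varepsilon(1-\varepsilon)\}}\le\frac{1+\varepsilon}{8\sqrt{\varepsilon(1-\varepsilon)}} .
\]
By (\ref{ke}), $\kappa W\le(1+\varepsilon)/(8\varepsilon)\le3/8$.

Suppose $\varepsilon<1/2$. Then $J\ge(1-\tau^2)/(1-\tau)=1+\tau$. The resulting bound on $W$ is affine in $\tau$, and its values at the two endpoints give
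\[
W\le\max\Big\{d-d^2,\ (1+\varepsilon)d-\frac{3+\varepsilon}2d^2\Big\}
\le\max\Big\{\sqrt\beta-\beta,\ \frac{(1+\varepsilon)^2}{6+2\varepsilon}\Big\}.
\]
Lemma \ref{sc1} with $x=\kappa$ handles the first term. The second term increases with $\varepsilon$. On the intervals $[-1.2,-0.7]$, $[-0.7,-0.3]$, $[-0.3,0]$ and $[0,\infty)$, the pair $(\kappa,\varepsilon)$ is at most $(2.052,0.144)$, $(1.694,0.236)$, $(1.433,0.319)$ and $(1.254,0.5)$, respectively. So $\kappa$ times the second term is at most $0.428$, $0.401$, $0.376$ and $0.404$.
\end{proof}

\subsection*{Proof of Theorem \ref{main}}

For a solution define
\[
\gamma_k=\frac{\mu_k}{\sqrt{1+\ell_k}},\qquad\pi_k=\frac{\alpha m\mu_k\sqrt{1+\ell_k}}{1+c\ell_k}.
\]
Then (\ref{eqs}) reads
\begin{equation}\label{pi}
\sum_k\pi_k^2=1-\alpha Eh^2,\qquad\zeta=\sum_k\gamma_k\pi_k .
\end{equation}
As $\sum_k\gamma_k^2=\Delta^2$, every score is at most $\Delta$.

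{\it Models that are not separable.} We show that every solution satisfies
\begin{equation}\label{cone}
c=1\quad\Longrightarrow\quad\zeta>\Delta-0.43 .
\end{equation}
Put $x=\theta/m=1/(\alpha m)$ and $\beta=1-\alpha Eh^2$. By (\ref{eqs}), $\Delta=x\sqrt\beta$ and $\zeta=x\beta$. With $t$ as in Lemma \ref{cross}, we have $x\le\kappa(t)$ and $x(1-\beta)=Eh^2/m\le\rho(t)$. Lemma \ref{sc1} gives (\ref{cone}). By the dichotomy after Lemma \ref{ends}, this proves (i) for these models.

{\it Separable models.} Let $h_t$ be the hard solution, with quantities $m_0,c_0,\pi_k^0$ and score $\zs$. Let $h$ be any solution, with quantities $m,c,\pi_k,\zeta$. By Lemma \ref{largest}, $c\le c_0$. Put
\[
\tau=m/m_0,\qquad D=\alpha Eh_t^2=c_0\rho/\kappa,\qquad\beta=1-D .
\]
By (\ref{pi}), $\sum_k(\pi_k^0)^2=\beta$ and $\sum_k\pi_k^2\le1-\alpha m^2=1-D\varepsilon\tau^2$. The Cauchy--Schwarz inequality gives
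\begin{equation}\label{cs}
\sum_k\pi_k^0(\pi_k-\pi_k^0)\le N(\min\{\tau,1\}).
\end{equation}
For $\ell\ge0$ define
\[
\omega(\ell)=\frac{1+c_0\ell}{1+\ell},\qquad R(\ell)=\tau\,\frac{1+c_0\ell}{1+c\ell}.
\]
The function $\omega$ is nonincreasing with $\omega(0)=1$, and $R$ is nondecreasing with $R(0)=\tau$. We have $\pi_k=R(\ell_k)\pi_k^0$. Since $1/(\alpha m_0)=\kappa/c_0$, we also have $\gamma_k=(\kappa/c_0)\omega(\ell_k)\pi_k^0$. Therefore
\begin{equation}\label{gap}
\zeta-\zs=\frac\kappa{c_0}\sum_k\omega(\ell_k)\{R(\ell_k)-1\}(\pi_k^0)^2 .
\end{equation}

If $\tau\ge1$, all terms are nonnegative, so we may replace $\omega$ by $1$. Then (\ref{cs}) and Lemma \ref{sc2} give $\zeta-\zs\le\kappa N(1)/c_0\le C_*$.

Let $\tau<1$. If $R(\ell_k)\le1$ for all $k$, then $\zeta\le\zs$. Otherwise $R(\ell_*)=1$ for some $\ell_*>0$. By monotonicity,
\[
\omega(\ell)\{R(\ell)-1\}\le\omega(\ell_*)\{R(\ell)-1\}\quad\text{for all }\ell\ge0 .
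\]
From $\tau(1+c_0\ell_*)\ge1$ we get $\ell_*\ge(1-\tau)/(c_0\tau)$, and hence $\omega(\ell_*)\le c_0/(1-\tau+c_0\tau)$. Now (\ref{gap}), (\ref{cs}) and Lemma \ref{sc2} give
\[
\zeta-\zs\le\frac{\kappa N(\tau)}{1-\tau+c_0\tau}\le C_* .
\]
The logistic loss has the same limit as the hinge loss in these models, so (i) is proved.

{\it Sharpness.} Let $t$ attain $C_*$. Take $K=0$, let $\alpha\to0$, and set
\[
\mu_0^2=\frac{1-\alpha Eh_t^2}{\alpha^2e(t)^2}.
\]
Then $h_t$ is the hard solution, and $\zs=\mu_0(1-\alpha Eh_t^2)^{1/2}$. Lemma \ref{ends}(a) gives $\zeta^*(V)\ge\mu_0\{1+1/(\alpha\mu_0^2)\}^{-1/2}$. Since $\alpha\mu_0\to1/e(t)$, expanding both square roots yields
\[
\zeta^*(V)-\zs\ge\frac{Eh_t^2-e(t)^2}{2e(t)}+o(1)=C_*+o(1).
\]
Together with (i), this proves (ii). \hfill$\blacksquare$

\medskip
{\it An eigenvalue below the background level.} Proposition \ref{limit} and Lemmas \ref{cross}--\ref{ends} use only $\ell_k>-1$. Take $K=1$, $\mu_0=0$ and $\ell_1=\delta-1$. Fix $t$ and a small $\alpha$, and choose $\mu_1$ so that $h_t$ is a solution. Then $\zs=\Delta(1-\alpha Eh_t^2)^{1/2}$, while $\zeta^*(V)\ge\Delta\{1+1/(\alpha\delta\mu_1^2)\}^{-1/2}$. Equation (\ref{eqs}) gives $1/(\alpha\delta\mu_1^2)=\alpha e(t)^2\{1+O(\alpha)\}$, uniformly in $\delta\in(0,1)$. So $\zeta^*(V)-\zs$ is at least a fixed positive multiple of $\Delta=\mu_1/\sqrt\delta$, which tends to infinity as $\delta\to0$.

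\subsection*{Proof of Theorem \ref{reverse}}

{\it Part (i).} Let $h$ be a limit of the solutions for $V$ as $\lambda\downarrow0$. Its score satisfies $0<\zeta\le\zeta^*(V)$. If $c=1$, then $\zs\le\Delta<\zeta+0.43$ by (\ref{cone}), which is enough.

Suppose $c<1$. By Lemma \ref{ends}(b), $U\to\infty$ locally uniformly along the sequence. On any compact subset of $(-\infty,-\zeta)$ the approximating solutions therefore eventually satisfy $0<\zeta+z+h\le h$. By (\ref{tail}) and (\ref{slope}), they have $-h'\ge1/2$ there. In the limit,
\[
\theta\ge\Phi(-\zeta)/2,\qquad m\ge e(-\zeta).
\]

Let $h_0$ be a limit of the hinge solutions with score $\zs$, and let $m_0,c_0$ be its quantities. Either $c_0=1$ or $h_0$ is hard, so $c\le c_0$. Put $\tau=m/m_0$. Since $A$ is nonincreasing, $\zeta\ge\tau\zs$. Also $B(c)\le(c_0/c)^2B(c_0)\le B(c_0)/\theta^2$. By Lemma \ref{cross},
\[
Eh^2\le m^2(1+2C_*/m)\le\tau^2(1+2C_*/m)Eh_0^2 .
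\]
Comparing the first equation of (\ref{eqs}) for $h$ and for $h_0$ gives $1\le\tau^2\max\{1+2C_*/m,\ \theta^{-2}\}$. Hence
\[
\zs\le\zeta\max\left\{\Big(1+\frac{2C_*}{e(-\zeta)}\Big)^{1/2},\ \frac2{\Phi(-\zeta)}\right\}\le C(1+\zeta)^2\exp(\zeta^2/2).
\]
The last step uses $\Phi(-x)\sim\Phi'(x)/x$ and $e(-x)\sim\Phi'(x)/x^2$ as $x\to\infty$. The right side increases with $\zeta$, so the inequality in (i) follows. Taking logarithms gives the second statement.

{\it The loss $V$ in model (\ref{example}).} Let $\alpha\in\{1/M,1\}$ and $S=\alpha M^2\ge M$. Consider the solution for $V$ at any $\lambda>0$. By (\ref{pi}),
\[
\pi_1=\frac{\alpha m\gamma(1+M^2)}{1+\alpha\theta M^2}\le1,\qquad\zeta=Sm+\gamma\pi_1 .
\]
It follows that
\begin{equation}\label{ex1}
\gamma m\le\theta+1/S,\qquad\zeta\le Sm+\gamma .
\end{equation}
Put $\delta=2Q/\gamma$. For $z\ge\delta-\zeta$ we have $\zeta+z+h\ge\delta$, so (\ref{tail}) and (\ref{slope}) give $-h'\le Qh/\delta=\gamma h/2$. Elsewhere $-h'\le1$. Thus $\theta\le\Phi(\delta-\zeta)+\gamma m/2$. With (\ref{ex1}) this gives
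\[
\zeta\le\gamma+\frac2\gamma\{S\Phi(\delta-\zeta)+1\}.
\]
If $\zeta\ge\delta+\sqrt{2\log S}$, then $S\Phi(\delta-\zeta)\le1/2$, and so $\zeta\le\gamma+3/\gamma$. This is impossible for large $M$, because $\sqrt{2\log S}\ge\gamma^3$. The argument does not depend on $\lambda$, so
\begin{equation}\label{ex2}
\zeta^*(V)\le\sqrt{2\log(\alpha M^2)}+2Q/\gamma .
\end{equation}

{\it The SVM in model (\ref{example}).} The model is separable because $\alpha\le1$. Its hard solution satisfies
\begin{equation}\label{ex3}
1=\alpha Eh_t^2+\{\alpha Me(t)\}^2+\pi_1^2,\qquad\alpha M^2e(t)\le\zs\le\Delta .
\end{equation}
Here $\pi_1\le\alpha e(t)\gamma/c_0=\gamma/\kappa(t)$, and $\kappa(t)=\rho(t)-t\ge-t$.

Let $\alpha=1$. Then $e(t)\le1/M$, so $-t\ge(1-o(1))\sqrt{2\log M}$. Hence $\pi_1\to0$ and $Eh_t^2\to0$, and (\ref{ex3}) gives $Me(t)\to1$. So $\zs=(1+o(1))M$. With (\ref{ex2}) this proves (iii).

Let $\alpha=1/M$. If $t\le-2\gamma$, the right side of the equation in (\ref{ex3}) is at most $1/2+1/(2\pi)+1/4<1$. So $t>-2\gamma$, and $Me(-2\gamma)\le\zs\le M+\gamma$. Therefore $\log\zs=\log M+O(\gamma^2)$, and
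\[
\sqrt{2\log(\alpha M^2)}=\sqrt{2\log M}=\sqrt{2\log\zs}+O(1/\gamma).
\]
Now (\ref{ex2}) gives the upper bound in (ii), and part (i) gives the matching lower bound. \hfill$\blacksquare$

\end{document}
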